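\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, enumerate, hyperref}

\DeclareMathOperator*{\Span}{span}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\numberwithin{equation}{section}

\begin{document}

\title[Ordering lines in the method of alternating projections]{The dimension threshold for ordering lines in the method of alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The speed of the method of alternating projections depends on the order in which the subspaces are visited. Darwin, Jha, Roy, Seifert, Steele and Stigant showed that it is NP-hard to find the ordering which optimises a standard estimate for the rate, using $N$ subspaces of a space of dimension $N(N-1)$. We determine how far the dimension can be lowered. We consider distinct one-dimensional subspaces, for which the estimate is the exact rate, and we write $r_*$ for the best rate over all orderings. We show that there exists $\gamma_0<1$ such that in $\RR^3$, and hence in every real or complex space of dimension at least three, it is NP-hard even to achieve the rate $r_*^{\gamma_0}$. In $\CC^2$ it is still NP-hard to find an optimal ordering, but for every fixed $\gamma<1$ the rate $r_*^\gamma$ can be achieved in polynomial time. In $\RR^2$ we prove a structure theorem for optimal orderings, which allows one to be found in $O(N^6)$ arithmetic operations.
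\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X$ be a Hilbert space over $\FF\in\{\RR,\CC\}$, let $N\ge3$, and let $P_1,\dots,P_N$ be the orthogonal projections onto closed subspaces $M_1,\dots,M_N$ of $X$. Each permutation $\sigma\in S_N$ gives a product $T_\sigma=P_{\sigma(N)}\cdots P_{\sigma(1)}$, and Halperin \cite{Hal62} proved that the powers of $T_\sigma$ converge strongly to the orthogonal projection $P_M$ onto $M=M_1\cap\dots\cap M_N$. Write $c(k,\ell)$ for the Friedrichs number of $M_k$ and $M_\ell$, that is, the cosine of the angle between them, and set
$$r_\sigma=\prod_{k=1}^Nc\big(\sigma(k),\sigma(k+1)\big),\qquad r_*=\min_{\sigma\in S_N}r_\sigma,$$
where $\sigma(N+1)=\sigma(1)$. If $M_k\cap M_\ell=M$ whenever $k\ne\ell$, then an estimate of Kayalar and Weinert \cite{KaWe88}, as extended by Deutsch and Hundal \cite{DeHu97}, gives $\|T_\sigma^n-P_M\|\le r_\sigma^{n-1}$ for $n\ge2$. One would therefore like to find an ordering for which $r_\sigma=r_*$.

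A greedy algorithm for this task was proposed in \cite{KaWe88}. Darwin, Jha, Roy, Seifert, Steele and Stigant \cite{DJRSSS} showed that it can fail, although its output always satisfies $r_\sigma\le r_*^{1/2}$. They also proved that the task is NP-hard, by realising the weights of an arbitrary Travelling Salesman Problem (TSP) as Friedrichs numbers. Their subspaces lie in a space of dimension $N(N-1)$ and satisfy $T_\sigma=0$ for every $\sigma$. Thus the dimension is unbounded, and it is only the estimate, and not the iteration, which is hard to optimise on these instances. More generally, pairwise angles need not determine the true rate; see \cite{BKRS,DeHu97}.

In this paper we fix the space $X=\FF^d$, $d\ge2$, and take the subspaces to be distinct \emph{lines} $M_k=\Span\{x_k\}$. Then $M=\{0\}$ and
$$c(k,\ell)=\frac{|(x_k,x_\ell)|}{\|x_k\|\|x_\ell\|},\quad k\ne\ell.$$
The operator $T_\sigma$ has rank at most one and its trace has modulus $r_\sigma$. Hence $\|T_\sigma^n\|=r_\sigma^{n-1}\|T_\sigma\|$ for $n\ge2$, so $r_\sigma$ is the exact rate of convergence.

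\begin{quote}\textsc{Ordering Problem in $\FF^d$:}
Given vectors $x_1,\dots,x_N\in\FF^d$ which span distinct lines and whose entries have rational real and imaginary parts, find $\sigma\in S_N$ such that $r_\sigma=r_*$.
\end{quote}

When $d=2$ lines are hyperplanes, and this is the problem of ordering the rows in Kaczmarz's method for a consistent system in two unknowns. For $0<\gamma<1$ we call $\sigma$ \emph{$\gamma$-optimal} if $r_\sigma\le r_*^\gamma$. Asymptotically, such an ordering needs at most $1/\gamma$ times as many sweeps as the best one. Our results cover every choice of $\FF$ and $d\ge2$.
\begin{enumerate}[(a)]
\item There is an absolute constant $\gamma_0<1$ such that for $d\ge3$ it is NP-hard to find a $\gamma_0$-optimal ordering of lines in $\FF^d$ (Theorem~\ref{thm:R3}).
\item In $\CC^2$ the Ordering Problem is NP-hard (Proposition~\ref{prp:C2}), but for every fixed $\gamma<1$ a $\gamma$-optimal ordering can be found in polynomial time (Theorem~\ref{thm:ptas}).
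\item In $\RR^2$ the Ordering Problem can be solved in polynomial time (Corollary~\ref{cor:R2}).
\end{enumerate}
Unless $\mathrm{P}=\mathrm{NP}$, therefore, neither hardness result holds in a smaller space.

Taking logarithms turns our problem into a Maximum TSP with weights $-\log c(k,\ell)$. For arbitrary weights this has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$ (see \cite{PaYa93}), so in unbounded dimension an analogue of (a) for the estimate $r_\sigma$ follows from \cite[Theorem~2.1]{DJRSSS}. We know of no earlier results on the complexity of the Ordering Problem in fixed dimension. The closest work concerns the Euclidean Maximum TSP, which is NP-hard in $\RR^3$ but, in contrast to (a), has an approximation scheme in every fixed dimension; see \cite{BFJTWW}. The closest relative of (c) is the $O(N^6)$ algorithm of Garc\'{\i}a and Tejel \cite{GaTe17} for the bipartite TSP with costs satisfying the quadrangle inequalities. In that problem the tour alternates between two prescribed classes of points. Here no classes are prescribed, $N$ may be odd, and the quadrangle inequalities become available only on a double cover of the tour.

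Section~\ref{sec:hard} contains the two hardness results, Section~\ref{sec:ptas} the approximation scheme, and Section~\ref{sec:plane} the structure theorem behind (c). Throughout, we identify $\sigma$ with the directed cycle, or \emph{tour}, $\sigma(1)\to\dots\to\sigma(N)\to\sigma(1)$. If two of the lines are orthogonal then any tour in which they are consecutive is optimal. We call a collection of distinct lines \emph{generic} if no two of them are orthogonal.

\section{Hardness in dimensions two and three}\label{sec:hard}

We begin with a short reduction. A \emph{grid graph} has a finite vertex set $V\subset\ZZ+i\ZZ$, with $a,b\in V$ adjacent when $|a-b|=1$. By \cite{IPS82} it is NP-complete to decide whether a grid graph has a Hamiltonian cycle. We place its two colour classes near two orthogonal directions. This adapts Fekete's antipodal embedding for the Euclidean Maximum TSP; see \cite[Section~5]{BFJTWW}.

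\begin{prp}\label{prp:C2}
The Ordering Problem in $\CC^2$ is NP-hard, even for generic collections spanned by vectors whose entries are Gaussian integers of modulus at most $2N$.
\end{prp}

\begin{proof}
Consider a grid graph with $N\ge3$ vertices. We may assume that it is connected and that $0\in V$, so that $|a|<N$ for $a\in V$. Let $x_a=(2N,a)$ if $\operatorname{Re}a+\operatorname{Im}a$ is even and $x_a=(-\bar a,2N)$ if it is odd. These vectors span distinct lines. If $a,b$ have the same parity then $|(x_a,x_b)|\ge3N^2>2N$, and otherwise $|(x_a,x_b)|=2N|a-b|$. Hence
$$r_\sigma\prod_{a\in V}\|x_a\|^2\ge(2N)^N,$$
with equality precisely when $\sigma$ is a Hamiltonian cycle of the grid graph.
\end{proof}

\begin{rem}
Replacing $x_k$ by $x_k\oplus e_k\in\CC^2\oplus\CC^N$, where $e_1,\dots,e_N$ is the standard basis, multiplies every $r_\sigma$ by the same constant. So optimising the true rate is also NP-hard for independent subspaces, the class considered in \cite[Proposition~3.1]{DJRSSS}.
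\end{rem}

In $\RR^3$ orthogonality encodes incidence between points and lines of a plane. Most graphs are not incidence graphs, so we need a family of graphs which is hard and can nevertheless be realised in this way. Let $\alpha(G)$ denote the largest size of an independent set in a graph $G$. By \cite{AlKa00} there exists $\beta\in(0,1)$ such that it is NP-hard to find an independent set of size at least $(1-\beta)\alpha(G)$ in graphs $G$ of maximum degree at most $3$.

Given such a graph $G$ with $n$ vertices, we define a bipartite graph $H$. For each vertex $v$ of $G$ take a path $Q_v$ with vertices
$$a_{v,1},\,b_{v,1},\,a_{v,2},\,b_{v,2},\,\dots,\,a_{v,5},\,b_{v,5},$$
in this order. Call the pairs $s=(v,i)$, $1\le i\le5$, \emph{slots}, and assign to the edges of $G$ at $v$ distinct slots from among $(v,1),(v,3),(v,5)$. The two slots assigned to an edge of $G$ form a \emph{class}, and each unassigned slot forms a class by itself. For every class $e$ add two vertices $a_e,b_e$, together with the edges $a_eb_s$ and $b_ea_s$ for $s\in e$. We call these $10n$ edges \emph{links}. The resulting graph $H$ has between $10n$ and $20n$ vertices, and every vertex of every $Q_v$ meets exactly one link. A \emph{linear forest} is a set of edges forming vertex-disjoint paths.

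\begin{lem}\label{lem:forest}
The graph $H$ contains a linear forest with $14n+\alpha(G)$ edges. From any linear forest in $H$ with $14n+j$ edges one can compute in polynomial time an independent set in $G$ of size at least $j$.
\end{lem}

\begin{proof}
Let $I$ be an independent set. Take all the links, the five edges $a_{v,i}b_{v,i}$ for each $v\in I$, and the four edges $b_{v,i}a_{v,i+1}$ for each $v\notin I$. This gives $14n+|I|$ edges, and all degrees are at most $2$. An edge of the last kind has an end in slot $(v,2)$ or $(v,4)$. The other neighbour of that end is a leaf, so the edge lies on no cycle. Any cycle must therefore be a hexagon
\begin{equation}\label{eq:hex}
a_s,\,b_s,\,a_e,\,b_{s'},\,a_{s'},\,b_e,\qquad e=\{s,s'\},
\end{equation}
and these do not occur because $I$ is independent.

Conversely, suppose that a linear forest omits a link $xy$, where $x\in Q_v$. Insert this link. If a cycle is created, delete its other edge at $x$. If no cycle is created but $x$ now has degree $3$, delete either of the other edges at $x$. Since $y$ has degree at most $2$ in $H$, we obtain a linear forest which is at least as large and contains one more link. We may thus assume that all the links are present. The forest then meets each $Q_v$ in a matching. This has at most four edges unless it consists of the five edges $a_{v,i}b_{v,i}$. The latter case occurs for at least $j$ vertices $v$, and no two of them are adjacent in $G$, since the forest contains no hexagon \eqref{eq:hex}.
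\end{proof}

\begin{lem}\label{lem:incidence}
One can compute in polynomial time a positive integer $R=n^{O(1)}$, distinct rational pairs $(\xi_a,\eta_a)$ for the $a$-vertices of $H$ and distinct integer pairs $(\mu_b,\nu_b)$ for the $b$-vertices, with the following properties. All of these numbers have modulus at most $R$, each pair $(\xi_a,\eta_a)$ has a common denominator at most $R$, and
$$D_{a,b}=\eta_a+\mu_b\xi_a+\nu_b$$
vanishes if and only if $ab$ is an edge of $H$.
\end{lem}

\begin{proof}
For $t\ne u$ let $L(t,u)$ be the secant $\eta-(t+u)\xi+tu=0$ of the parabola $\eta=\xi^2$. It meets the parabola exactly at $(t,t^2)$ and $(u,u^2)$. Call a set $S$ of positive integers \emph{good} if, among the secants with parameters in $S$, no two with four distinct parameters are parallel and no three with six distinct parameters are concurrent.

Suppose that $S$ is good, that $|S|=m$, and that we wish to add a new element $t$. The first condition excludes at most $m^3$ values of $t$. For the second, fix five distinct elements $u,t',u',t'',u''$ of $S$. The point $Z=L(t',u')\cap L(t'',u'')$ is not on the parabola, so $Z\in L(t,u)$ for at most one $t$. Thus at most $m^5$ further values are excluded. Adding the least admissible integer each time, we obtain in polynomial time a good set of $16n$ integers, all of size $O(n^5)$.

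From this set choose distinct parameters $t_{v,1},\dots,t_{v,6}$ for every $v$, and two further parameters for every one-element class. Associate with the slot $(v,i)$ the ordered pair $(t_{v,i},t_{v,i+1})$. Each class $e$ then has two disjoint ordered pairs $(t,u)$ and $(t',u')$, the second consisting of its two further parameters if $|e|=1$. Represent
\begin{align*}
a_{v,i}&\ \text{ by }\ (t_{v,i},t_{v,i}^2), & b_{v,i}&\ \text{ by }\ L(t_{v,i},t_{v,i+1}),\\
a_e&\ \text{ by }\ L(t,u)\cap L(t',u'), & b_e&\ \text{ by }\ L(t,t').
\end{align*}
The secants representing the $b$-vertices are distinct. The point representing $a_{v,i}$ lies on exactly those which have $t_{v,i}$ as a parameter, and these represent its neighbours in $H$. The point representing $a_e$ is off the parabola, and it lies on no secant with parameters in the good set other than $L(t,u)$ and $L(t',u')$. Indeed, a third secant which shares a parameter with one of these two meets it only on the parabola, and one which shares no parameter is excluded by goodness. So the incidences are as required and the points are distinct. Finally, the point representing $a_e$ has coordinates
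$$\xi=\frac{tu-t'u'}{t+u-t'-u'},\qquad\eta=(t+u)\xi-tu,$$
from which the bounds follow.
\end{proof}

\begin{thm}\label{thm:R3}
There exists $\gamma_0\in(0,1)$ such that, for $\FF\in\{\RR,\CC\}$ and every $d\ge3$, it is NP-hard to find a $\gamma_0$-optimal ordering of lines in $\FF^d$. This holds even for generic collections spanned by integer vectors whose entries are bounded by a fixed polynomial in $N$.
\end{thm}

\begin{proof}
It suffices to consider $\RR^3$. Let $\gamma_0=1-\beta/120$ and fix an integer $K\ge480/\beta$. Given $G$, apply Lemma~\ref{lem:incidence}, let $\delta=1/(4R)$, and associate with the $N\le20n$ vertices of $H$ the vectors
$$x_a=\big(1,\ \delta\xi_a,\ \delta^2(\eta_a+\delta^K)\big),\qquad x_b=\big(\delta^2\nu_b,\ \delta\mu_b,\ 1\big).$$
The entries other than the displayed $1$'s have modulus at most $1/4$. Hence the vectors span distinct lines, their squared norms lie in $[1,9/8]$, and two vectors of the same kind have inner product at least $7/8$. Moreover,
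$$(x_a,x_b)=\delta^2(D_{a,b}+\delta^K),$$
and $|D_{a,b}|\ge1/R=4\delta$ unless $ab$ is an edge. It follows that the Friedrichs number of a pair lies in $[\delta^{K+3},\delta^K]$ if the pair is an edge of $H$, and in $[\delta^3,1]$ otherwise. If $h(\sigma)$ denotes the number of edges of $H$ in the tour $\sigma$, then
\begin{equation}\label{eq:count}
\delta^{Kh(\sigma)+3N}\le r_\sigma\le\delta^{Kh(\sigma)}.
\end{equation}

Let $\alpha=\alpha(G)$, and note that $n/4\le\alpha\le n$. Every linear forest extends to a tour, so $r_*\le\delta^{K(14n+\alpha)}$ by Lemma~\ref{lem:forest}. If $\sigma$ is $\gamma_0$-optimal then \eqref{eq:count} gives
$$h(\sigma)\ge\gamma_0(14n+\alpha)-\frac{3N}{K}\ge14n+\alpha-15n(1-\gamma_0)-\frac{60n}{K}\ge14n+(1-\beta)\alpha.$$
As $H$ has leaves it has no Hamiltonian cycle, so these $h(\sigma)$ edges form a linear forest. Lemma~\ref{lem:forest} now yields an independent set of size at least $(1-\beta)\alpha$. Since $K$ is fixed, clearing the denominators of each vector produces integers of polynomial size.
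\end{proof}

\section{An approximation scheme in two complex dimensions}\label{sec:ptas}

We now show that Theorem~\ref{thm:R3} does not extend to $\CC^2$ unless $\mathrm{P}=\mathrm{NP}$. The proof uses three known devices: shifted dyadic grids as in \cite{Ar98}, the diagonal shifts of \cite{Ch98}, and dynamic programming over labelled systems of paths as in \cite{Wa94}. They apply because each weight depends, stably in relative terms, on just two distances on a sphere.

\begin{thm}\label{thm:ptas}
For each fixed $\gamma\in(0,1)$, a $\gamma$-optimal ordering for the Ordering Problem in $\CC^2$ can be found in polynomial time.
\end{thm}

\begin{proof}
We may assume that the collection is generic. To $x_k=(u,v)$ we associate the rational unit vector
$$p_k=\|x_k\|^{-2}\big(2\operatorname{Re}u\bar v,\ 2\operatorname{Im}u\bar v,\ |u|^2-|v|^2\big)\in\RR^3.$$
A direct calculation gives $c(k,\ell)=\|p_k+p_\ell\|/2$. Thus $\Delta(k,\ell)=\min_\pm\|p_k\pm p_\ell\|$ is positive for $k\ne\ell$, and by the parallelogram law
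\begin{equation}\label{eq:w}
w(k,\ell):=-\log c(k,\ell)^2=\log\left(1+\frac{\|p_k-p_\ell\|^2}{\|p_k+p_\ell\|^2}\right).
\end{equation}
Writing $w(\sigma)$ for the total weight of a tour, we seek $\sigma$ with $w(\sigma)\ge\gamma w(\sigma_*)$, where $\sigma_*$ is optimal. Fix an odd integer $m\ge5$ such that $\kappa(1-3/m)\ge\gamma$, where $\kappa=(m-4)^2/(m+4)^2$.

We first round the weights. Let $q_k\in[0,1]^3$ be obtained from $p_k$ by taking the absolute value of each coordinate, so that $\|q_k-q_\ell\|\le\Delta(k,\ell)$. Let $J$ be the least positive integer with $2^{2-J}<\min_{k\ne\ell}\Delta(k,\ell)$; it is polynomially bounded in the length of the input. Fix $s\in\{0,\dots,m-1\}$. For $0\le j<J$, group the indices $k$ into \emph{clusters of level $j$} according to which half-open cube of the grid
$$\frac sm(1,1,1)+2^{-j}\ZZ^3$$
contains $q_k$. The points $p_k$ belonging to such a cluster lie in eight cubes of side $2^{-j}$, and for $j=J-1$ each of these cubes contains at most one of them. Let the clusters of level $J$ be the singletons, and let $\{1,\dots,N\}$ be the only cluster of level $-1$. The clusters then form a tree in which each has at most eight children.

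For $0\le j\le J$ define the \emph{$j$-type} of $k$ to be the half-open cube of the grid $m^{-2}2^{-j}\ZZ^3$ which contains $p_k$. At most $8(m^2+1)^3$ different $j$-types occur in a cluster of level $j$. For $k\ne\ell$ let $j(k,\ell)$ be the first level at which $k$ and $\ell$ lie in different clusters. Let $w_s(k,\ell)$ be the minimum of $w(k',\ell')$ over all $k'\ne\ell'$ having the same $j(k,\ell)$-types as $k$ and $\ell$, respectively. Then $0\le w_s\le w$.

Fix $k\ne\ell$ and write $\Delta=\Delta(k,\ell)$. We claim that
\begin{equation}\label{eq:good}
2^{-j(k,\ell)}\le m\Delta
\end{equation}
for all but at most three values of $s$. This is clear if $m\Delta\ge1$. Otherwise let $j$ be the largest integer with $2^{-j}>m\Delta$, so that $0\le j<J$. Since $m$ is odd, the $m$ sets $s/m+2^{-j}\ZZ$ are disjoint subsets of $m^{-1}2^{-j}\ZZ$, and an interval of length at most $\Delta$ meets at most one of them. So each of the three coordinates separates $q_k$ from $q_\ell$ at level $j$ for at most one $s$. For all other $s$ we have $j(k,\ell)\ge j+1$, which gives \eqref{eq:good}.

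Suppose that \eqref{eq:good} holds and that $k',\ell'$ are as in the definition of $w_s(k,\ell)$. Then $\|p_{k'}-p_k\|$ and $\|p_{\ell'}-p_\ell\|$ are at most $2\Delta/m$, so both numbers $\|p_k\pm p_\ell\|$ change by a relative amount of at most $4/m$ on passing to $k',\ell'$. By \eqref{eq:w} and the inequality $\log(1+\kappa t)\ge\kappa\log(1+t)$, $t\ge0$, we obtain $w_s(k,\ell)\ge\kappa w(k,\ell)$. Averaging over $s$ shows that
$$\max_s w_s(\sigma_*)\ge\kappa(1-3/m)\,w(\sigma_*)\ge\gamma w(\sigma_*).$$
It therefore suffices to find, for each $s$, a tour which maximises $w_s$, and to return the best of these $m$ tours.

Let $S$ be a cluster of level $j<J$. Label each element of $S$ by its $(j+1)$-type and the child of $S$ containing it. There are at most $\Lambda=64(m^2+1)^3$ labels, and the $w_s$-weight of an edge between different children depends only on the labels of its ends. A \emph{path system} on $S$ is a set of disjoint paths covering $S$, where a single vertex counts as a path with two equal ends. Its \emph{signature} records, for each unordered pair of labels, the number of paths whose ends carry these labels. There are at most $(N+1)^{\Lambda^2}$ signatures.

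Working upwards from the singletons, we compute for each cluster and each attainable signature a path system of greatest weight. Systems with no edge between different children are unions of systems on the children, and the best ones are found by combining the tables of the at most eight children. A system with $i+1$ such edges arises from one with $i$ of them by joining two different paths at ends which lie in different children. The weights and signatures obtainable by such a join depend only on the current weight and signature. Hence it is enough to retain one heaviest system for each signature and each $i<N$. Since the $(j+1)$-type determines the $j$-type for $j\ge0$, the resulting table contains what is needed by the parent of $S$.

Finally, consider the last level at which $\{1,\dots,N\}$ is a cluster. Every tour has an edge between different children of this cluster. So a heaviest tour is found by closing up those systems in its table which consist of one path with ends in different children. The number of steps is polynomial, and every comparison of weights is a comparison of products of at most $N$ of the rational numbers $c(k,\ell)^2$.
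\end{proof}

\section{Optimal orderings in the real plane}\label{sec:plane}

The greedy algorithm of \cite{KaWe88,DJRSSS} tries every starting subspace, always moves to the unused subspace with the least Friedrichs number, and returns the best tour found. It fails already for four lines in $\RR^2$.

\begin{ex}
Let $x_1=(3,2)$, $x_2=(5,3)$, $x_3=(2,-1)$ and $x_4=(0,1)$. Then
$$c(3,4)<c(1,3)<c(2,4)<c(2,3)<c(1,4)<c(1,2).$$
From every starting point the greedy algorithm produces the cycle $(1,3,4,2)$ or its reverse, with rate $252/2210$. The cycle $(1,3,2,4)$ has rate $168/2210$.
\end{ex}

Optimal tours in the plane nevertheless have a restricted form. Consider a generic collection of lines in $\RR^2$, let $\theta_k$ be the angle which $x_k$ makes with the horizontal axis, and set $p_k=e^{2i\theta_k}$. Then $c(k,\ell)=|p_k+p_\ell|/2$, and the $2N$ points $\pm p_k$ are distinct. An \emph{interval} is a non-empty set of indices $k$ whose points $p_k^2$ are consecutive on the unit circle. In other words, we arrange the lines cyclically by their angles modulo $\pi/2$.

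Given a tour, start from the partition of $\{1,\dots,N\}$ into singletons, and repeatedly merge two neighbouring intervals which are joined by an edge of the tour. Call the tour \emph{separable} if a partition into two intervals can be reached in this way. Every interval formed along the way is the vertex set of a subpath of the tour.

\begin{thm}\label{thm:sep}
For a generic collection of lines in $\RR^2$, every optimal tour is separable.
\end{thm}

Two chords of the circle \emph{cross} if they have four distinct ends which alternate around the circle. By Ptolemy's theorem, if $[z_1,z_3]$ and $[z_2,z_4]$ cross then
\begin{equation}\label{eq:ptol}
|z_1-z_3||z_2-z_4|>\max\big\{|z_1-z_2||z_3-z_4|,\ |z_1-z_4||z_2-z_3|\big\}.
\end{equation}
A \emph{cut} of a finite subset $Z$ of the circle is a partition of $Z$ into two sets of consecutive points, each with at least two elements. For a cut $C$ and a set $E$ of chords, let $E(C)$ be the number of chords in $E$ with one end on each side. The following lemma is a form of the standard cut decomposition of Kalmanson matrices; see \cite{ChFi98}.

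\begin{lem}\label{lem:cuts}
Let $Z$ consist of an even number $n\ge4$ of points of the circle. There exist $\lambda_0\in\RR$ and numbers $\lambda_C>0$, one for each cut $C$, such that
$$\sum_{[y,z]\in E}\log|y-z|=\lambda_0+\sum_C\lambda_CE(C)$$
for every perfect matching $E$ of $Z$.
\end{lem}

\begin{proof}
List the points in cyclic order as $z_i$, with indices modulo $n$. Let $f(i,j)=\log|z_i-z_j|$ if $z_i\ne z_j$ and $f(i,j)=0$ otherwise. To the partition which separates $\{z_{i+1},\dots,z_j\}$ from the remaining points assign the weight
$$\lambda_{i,j}=\tfrac12\big(f(i,j)+f(i+1,j+1)-f(i+1,j)-f(i,j+1)\big).$$
For $a<b<a+n$ the total weight of the partitions separating $z_a$ from $z_b$ is
$$\sum_{i=a}^{b-1}\sum_{j=b}^{a+n-1}\lambda_{i,j}=f(a,b),$$
since the sum telescopes. Now sum over $E$. The partitions which isolate a single point contribute a constant $\lambda_0$. All the others are cuts, and their weights are positive by \eqref{eq:ptol}.
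\end{proof}

To an edge $k\to\ell$ of a tour we associate its \emph{forward chord} $[p_k,-p_\ell]$ and its \emph{backward chord} $[-p_k,p_\ell]$. Both have length $2c(k,\ell)$. Deleting $n$ edges breaks the tour into $n$ directed paths, possibly single vertices, which we call \emph{pieces}. A piece running from $k$ to $\ell$ has \emph{entry} $-p_k$ and \emph{exit} $p_\ell$. The forward chords of the deleted edges form a perfect matching of these $2n$ points. We say that the pieces form a \emph{necklace} if the entry and exit of each piece are neighbours among the $2n$ points. In this case the pieces inherit a cyclic order from the circle.

\begin{lem}\label{lem:necklace}
Suppose that an optimal tour is broken into a necklace of at least three pieces, and let $D$ be one of them. Then there are two pieces, both different from $D$, which are neighbours on the circle and consecutive in the tour.
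\end{lem}

\begin{proof}
Call a set of pieces \emph{tight} if its members are consecutive both on the circle and in the tour, not necessarily in the same order. The pieces other than $D$ form a tight set. Let $U$ be a smallest tight set which has at least two members and does not contain $D$. Suppose for a contradiction that $|U|\ge3$.

Join the pieces outside $U$ into a single piece by restoring the edges between them. The entry and exit of the new piece lie outside the arc occupied by $U$, so we obtain a necklace of $n=|U|+1\ge4$ pieces. It has no tight set of size between $2$ and $n-2$, for either such a set or its complement would contradict the minimality of $U$. Let $E$ be the associated matching of the $2n$ entries and exits. Call a cut \emph{whole} if it separates no entry from the exit of the same piece and has at least two pieces on each side. The tour enters each side of a whole cut $C$ at least twice, so $E(C)\ge4$.

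Every cut can be made whole by moving at most two points across it. Indeed, a side with two or three points can be enlarged to two complete pieces. If both sides have at least four points, we move one point when exactly one piece is split, and one point in each direction when two are split. Moving a point changes $E(C)$ by at most $1$, so $E(C)\ge2$ for every cut $C$.

Now form two new tours by visiting the pieces in anticlockwise and in clockwise order, always traversing each piece in its original direction. Let $E_+$ and $E_-$ be the corresponding matchings. Each of their chords joins neighbouring pieces, and we associate with it the arc between its ends which meets no other piece. From each of the $2n$ points one such arc leaves in each direction. Consequently every gap between neighbouring points, whether within a piece or between two pieces, is covered by exactly two arcs. A cut is determined by two gaps, so
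$$E_+(C)+E_-(C)\le4\le2E(C)$$
for every cut $C$. The second inequality is strict for whole cuts, which exist because $n\ge4$. By Lemma~\ref{lem:cuts} one of the two new tours is strictly better than the given one, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Fix an optimal tour. We first show that no forward chord crosses a backward chord. Suppose that the forward chord of $k\to\ell$ crosses the backward chord of $k'\to\ell'$. The two edges are different, because the two chords of one edge are parallel. Since the chords have four distinct ends, the indices $k,\ell,k',\ell'$ are therefore distinct. By \eqref{eq:ptol},
$$c(k,k')\,c(\ell,\ell')<c(k,\ell)\,c(k',\ell').$$
Reversing the part of the tour from $\ell$ to $k'$ would then improve it, which is impossible.

Now merge intervals for as long as possible, and suppose that the process stops at a partition into $m\ge3$ intervals. No two neighbouring intervals are then joined by an edge. For each interval $I$, the points $\pm p_k$ with $k\in I$ form two antipodal \emph{blocks} of consecutive points, each containing exactly one of $\pm p_k$ for every $k\in I$. Consider the forward and backward chords of the $m$ edges which join different intervals. Each of the $2m$ blocks meets exactly two of these chords, one from the edge entering its interval and one from the edge leaving it. No chord joins neighbouring blocks, and no two chords join the same pair of blocks.

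Say that two of these chords \emph{interlace} if they cross and their ends lie in four different blocks. By a \emph{component} we mean a connected component of the interlacing relation. By the first paragraph, a component consists entirely of forward chords or entirely of backward chords. Let $V(K)$ be the set of blocks met by a component $K$. We shall use the following observation.
\begin{itemize}
\item[$(*)$] If $K,K'$ are different components, then $V(K')$ lies in one of the closed arcs of blocks bounded by two successive members of $V(K)$.
\end{itemize}
To see this, let $f\in K'$. Each chord of $K$ has an end block strictly on one side of $f$, and none strictly on the other side. Chords on opposite sides of $f$ do not interlace, so by connectedness only one side occurs. Hence both end blocks of $f$ lie in one of the arcs in $(*)$, and this arc is unique. Chords belonging to different arcs do not interlace, so the arc is the same for all $f\in K'$.

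Choose a component $K$ and an arc $A=(B_1,\dots,B_t)$ of consecutive blocks containing $V(K)$, with $t$ as small as possible and, subject to this, with $|K|$ as large as possible. Then $B_1,B_t\in V(K)$ and $t\ge3$. By the symmetry $z\mapsto-z$ we may assume that $K$ consists of forward chords.

We claim that every chord meeting one of $B_2,\dots,B_{t-1}$ belongs to $K$. Suppose that such a chord belongs to a component $K'\ne K$. The arc provided by $(*)$ is then contained in $A$, and it equals $A$ by the minimality of $t$. So $K$ is a single chord from $B_1$ to $B_t$. By minimality again, $V(K')$ contains $B_1$ and $B_t$ as well as an intermediate block. Thus $|K'|>|K|$, a contradiction. This proves the claim. In particular $|K|\ge2$, so $K$ contains two interlacing chords and $t\ge4$.

Delete from the tour the edges whose forward chords lie in $K$. If a block meets two chords of $K$, then its interval is one of the resulting pieces, and the two ends lying in the block are the entry and exit of this piece. This applies to $B_2,\dots,B_{t-1}$. The total number of ends is even, so $B_1$ and $B_t$ either both meet two chords of $K$ or both meet exactly one. In the first case let $D$ be the piece belonging to $B_t$. In the second case the ends in $B_1$ and $B_t$ are neighbours among the ends of chords of $K$, and they are the entry and exit of the one remaining piece, which we call $D$.

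In either case we have a necklace of at least $t-1\ge3$ pieces, in which any two neighbouring pieces other than $D$ belong to neighbouring blocks. Lemma~\ref{lem:necklace} therefore gives two neighbouring intervals which are joined by an edge of the tour. This contradiction shows that merging can be continued until two intervals remain.
\end{proof}

It remains to optimise over separable tours. This is a dynamic programme of a familiar kind; compare the twisted sequences in \cite{DeWo00}.

\begin{cor}\label{cor:R2}
The Ordering Problem in $\RR^2$ can be solved in polynomial time, using $O(N^6)$ arithmetic operations and comparisons.
\end{cor}

\begin{proof}
We may assume that the collection is generic. Sort the rational points $p_k^2$ around the circle. For a proper interval $I$ and $k,\ell\in I$, consider the paths from $k$ to $\ell$ with vertex set $I$ which can be built from singletons by repeatedly concatenating paths on neighbouring intervals. Let $F_I(k,\ell)$ be the least product of squared Friedrichs numbers along such a path, or $\infty$ if there is none. Then $F_{\{k\}}(k,k)=1$, and for $|I|\ge2$ we have
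$$F_I(k,\ell)=\min F_{I_1}(k,k')\,c(k',\ell')^2\,F_{I_2}(\ell',\ell).$$
Here the minimum is over the partitions of $I$ into two intervals $I_1\ni k$ and $I_2\ni\ell$, and over $k'\in I_1$ and $\ell'\in I_2$. There are $O(N^3)$ pairs $(I_1,I_2)$ altogether. Each can be processed for all $k,\ell$ in $O(N^3)$ operations, by minimising first over $k'$ and then over $\ell'$. By Theorem~\ref{thm:sep},
$$r_*^2=\min F_I(k,\ell)\,c(\ell,k')^2\,F_{I'}(k',\ell')\,c(\ell',k)^2,$$
where $I,I'$ are complementary intervals, $k,\ell\in I$ and $k',\ell'\in I'$. This minimum has $O(N^6)$ terms, and an optimal tour is recovered by recording the minimisers. Every finite value computed is a product of at most $N$ of the rational numbers $c(k,\ell)^2$, so its length is polynomial in that of the input.
\end{proof}

\end{document}
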